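\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the validity of kernel approximations during feature learning in deep orthogonally-initialized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel approximations are normally justified at initialization, or in regimes where training leaves the features unchanged. We extend them to training with feature learning, for deep networks with Haar orthogonal weights, shaped activation functions and no skip connections. Over any fixed number of steps of SGD, damped K-FAC or a similar method, the outputs and the kernels of all layers are determined by a closed pair of matrix differential equations. The error at width $n$ and depth $L$ is $(nL)^{o(1)}(n^{-1/2}+L^{-1/2})$, so the depth may be any power of the width.
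\end{abstract}

\section{Initial definitions and statement of problem}

For $x,x'\in\R^n$ write $\langle x,x'\rangle\equiv x^\top x'/n$. We study the \term{plain network} of width $n$ and depth $L$ given by
\[ x_0=W_0z,\qquad x_l=\phi(W_lx_{l-1})\quad(1\leq l\leq L),\qquad f=\langle v,x_L\rangle, \]
where $z\in\R^k$ and $k\leq n$. The parameters are independent and have an \term{orthogonal initialization}. This means that $W_1,\dots,W_L$ are Haar distributed on $\mathrm O(n)$, that $W_0$ is $\sqrt{n/k}$ times a Haar matrix with orthonormal columns, and that $v$ is uniform subject to $\langle v,v\rangle=1$. The factor $1/n$ in the output is the feature learning scaling of \citet{yanghu}.

The activation function is \term{shaped}, in the spirit of \citet{dks} and \citet{tat}. Put $\eps\equiv L^{-1/2}$. We assume that $\phi(u)=\phi(u,\eps)$ for a fixed smooth function on $\R\times[0,1]$, that each partial derivative of this function is bounded by a polynomial in $u$, and that
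\[ \phi(u,\eps)=u+\eps\psi(u)+\eps^2\omega(u)+O(\eps^3),\qquad\text{with $\psi$ even.} \]
One example is the leaky version $(1-\eps/2)u+\eps\sigma(u)$ of a softplus, GELU or SiLU function $\sigma$. Another is $\sigma(\eps u)/\eps$, where $\sigma(0)=0$, $\sigma'(0)=1$, and $\sigma$ has bounded derivatives. Each layer is then close to linear, but the network as a whole is not.

Training consists of $J$ forward and backward \term{passes}. Pass $j$ has an input $z_j$ with $z_j^\top z_j=k$, and a smooth loss $\Lo_j:\R\to\R$. It produces activations $x_l^j$, an output $f_j$, and the rescaled gradients
\[ p_l^j\equiv n\nabla_{x_l^j}\Lo_j(f_j),\qquad g_l^j\equiv\phi'(W_l^jx_{l-1}^j)\odot p_l^j . \]
The parameters used in pass $j$ are
\begin{gather*}
W_l^j=W_l+\frac1{nL}\sum_{i,i'<j}S^j_{ii'}\,g_l^i\,(x_{l-1}^{i'})^\top\qquad(1\leq l\leq L),\\
W_0^j=W_0+\frac1k\sum_{i<j}s_{ji}\,p_0^iz_i^\top,\qquad v^j=v+\sum_{i<j}s'_{ji}\,\Lo_i'(f_i)\,x_L^i .
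\end{gather*}
Here $s_{ji}$ and $s'_{ji}$ are constants, and $S^j_{ii'}$ is a fixed smooth function of the Gram matrices, under $\langle\cdot,\cdot\rangle$, of $(g_l^i)_{i<j}$ and of $(x_{l-1}^i)_{i<j}$.

Taking $S=s=s'=-\eta$ gives SGD, with learning rate $\eta/L$ in the hidden layers. Other constants give mini-batches, momentum, and passes on test inputs. Non-constant $S$ gives damped K-FAC \citep{kfac} in the hidden layers, by the identity $(AA^\top+\lambda I)^{-1}A=A(A^\top A+\lambda I)^{-1}$. Inputs may repeat.

The problem is to find a deterministic approximation to the \term{kernels} $\langle x_l^i,x_l^j\rangle$ and the outputs $f_j$, and to bound its error at finite $n$ and $L$. We want the approximation to be computable from kernels alone, as it is at initialization.

\section{Prior result for untrained networks}

Our starting point is the following orthogonal analogue of a bound of \citet{daniely}, which we state for square layers.

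\begin{theorem}[Adapted from Theorem 2 of \citet{martens}]\label{thm:prior}
Let $W$ be Haar distributed on $\mathrm O(n)$, let $|\phi|,|\phi'|\leq c$, and let $\langle x,x\rangle=\langle x',x'\rangle=1$. Let $(u,u')$ be standard Gaussians with correlation $\langle x,x'\rangle$. For $n\geq3$, with probability at least $1-2\exp(-n^{5/2}/(n+1)^2)$,
\[ |\langle\phi(Wx),\phi(Wx')\rangle-\E[\phi(u)\phi(u')]|\leq 8\sqrt2\,c^2n^{3/4}/(n-1). \]
\end{theorem}

Compositions of this approximation are what \citet{dks} and \citet{tat} use to design deep networks that train without skip connections. But the theorem requires $x$ and $x'$ to be independent of $W$. After a single gradient step, the input to each layer depends on the weights of all the layers. In our scaling the resulting error does not vanish as $n\to\infty$, and so the approximation itself has to be changed.

\section{Main result}

The approximation involves two $d\times d$ matrices $C(t)$ and $R(t)$, where $d\equiv3J+1$ and $t\in[0,1]$ is the relative depth. Their rows and columns are labelled, in this order, by the symbols
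\[ v,\ z_1,\dots,z_J,\ x_1,p_1,\ x_2,p_2,\ \dots,\ x_J,p_J . \]
The matrix $C$ holds the kernels. The matrix $R$ measures how the vectors entering a layer respond to a perturbation of the vectors leaving it.

For $u\in\R^d$, define $F(u),K(u,C)\in\R^d$ to be zero in the coordinates $v$ and $z_j$, and otherwise
\begin{align*}
F_{x_j}&=\psi(u_{x_j}),&K_{x_j}&=\omega(u_{x_j})+\sum_{i,i'<j}S^j_{ii'}C_{x_{i'}x_j}u_{p_i},\\
F_{p_j}&=-\psi'(u_{x_j})u_{p_j},&K_{p_j}&=(\psi'^2-\omega')(u_{x_j})\,u_{p_j}-\sum_{i,i'<j}S^j_{ii'}C_{p_ip_j}u_{x_{i'}} .
\end{align*}
Here $S^j$ is evaluated at the $pp$ and $xx$ blocks of $C$. Writing $D$ for the Jacobian in $u$, and $\E_C$ for expectation over $u\sim N(0,C)$, put
\begin{equation}\label{eq:coeff}
\Gamma\equiv\E_C[FF^\top],\qquad H\equiv K+(DF)RF,\qquad M\equiv\E_C[DH].
\end{equation}
The \term{kernel equations} are
\begin{equation}\label{eq:ode}
\boxed{\;C'=MC+CM^\top+\Gamma+R\Gamma+\Gamma R^\top,\qquad R'=MR-RM.\;}
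\end{equation}

To give their boundary conditions, define $\tilde f_j(C)$ recursively by
\[ \tilde f_j=C_{vx_j}+\sum_{i<j}s'_{ji}\Lo_i'(\tilde f_i)C_{x_ix_j}. \]
Let $\beta(C)$ be the strictly lower triangular matrix whose nonzero rows are given by
\[ (\beta u)_{x_j}=u_{z_j}+\sum_{i<j}s_{ji}C_{z_iz_j}u_{p_i},\qquad
(\beta u)_{p_j}=\Lo_j'(\tilde f_j)\Big(u_v+\sum_{i<j}s'_{ji}\Lo_i'(\tilde f_i)u_{x_i}\Big). \]
The following conditions are imposed on the entries on or below the diagonal.
\begin{itemize}
\item In the rows $v,z_1,\dots,z_J$, the matrix $R$ vanishes, and $C$ agrees with the block diagonal matrix $C_{\rm in}\equiv\operatorname{diag}\big(1,(z_i^\top z_j/k)_{ij},0\big)$.
\item At $t=0$, the rows $x_j$ of $(I-\beta)C$ and of $(I-\beta)R$ vanish.
\item At $t=1$, the rows $p_j$ of $(I-\beta)C$ and of $(I-\beta)(I+R)$ vanish.
\end{itemize}
A \term{solution} is a differentiable pair on $[0,1]$ satisfying all of this, with $C$ positive semidefinite and $R$ lower triangular. Each row of the system involves only itself and the earlier rows. So the system is a sequence of initial value problems, run forwards for the rows $x_j$ and backwards for the rows $p_j$.

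\begin{proposition}\label{prop:exist}
The kernel equations have at most one solution. If $\psi'$, $\psi''$ and $\omega'$ are bounded, they have a solution for every choice of $J$, inputs, losses and update rules.
\end{proposition}

This covers the leaky activations above, at every learning rate. For other activations the solution may blow up, and we must assume that it does not.

\begin{theorem}\label{thm:main}
Fix $\phi$, $J$, the losses, the update rules and $C_{\rm in}$, and let $(C,R)$ solve the kernel equations. For every $A>0$ there is a constant $c_*$, independent of $n$, $L$ and $k$, with the following property. If
\[ \Delta\equiv e^{c_*\sqrt{\log(nL)}}\Big(\frac1{\sqrt n}+\frac1{\sqrt L}\Big)\leq1, \]
then with probability at least $1-(nL)^{-A}$ we have, for all $i,j\leq J$ and all $0\leq l\leq L$,
\begin{gather*}
|\langle x_l^i,x_l^j\rangle-C_{x_ix_j}(l/L)|\leq\Delta,\qquad
|\langle p_l^i,p_l^j\rangle-C_{p_ip_j}(l/L)|\leq\Delta,\\
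|f_j-\tilde f_j(C(1))|\leq\Delta .
\end{gather*}
\end{theorem}

\begin{remark}
For $L=n^\alpha$ with any $\alpha>0$, the error is $\min(n,L)^{-1/2+o(1)}$. So very wide networks and very deep ones train in the same way. In particular, the loss after a fixed number of steps converges to a function of the hyperparameters alone. If this function has a unique minimizer on a finite grid, then with probability tending to one that setting is the best one at each such width and depth.
\end{remark}

\begin{remark}
There are $O(J^2)$ scalar equations. After integrating by parts in the variables $u_{p_j}$, each expectation in \eqref{eq:coeff} reduces to Gaussian integrals in at most two variables, as in Theorem \ref{thm:prior}. Without training, the $xx$ block obeys
\[ C_{x_ix_j}'=\E_C[\psi(u_{x_i})\psi(u_{x_j})+u_{x_i}\omega(u_{x_j})+\omega(u_{x_i})u_{x_j}], \]
which is the usual kernel recursion in continuous depth.
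\end{remark}

\begin{remark}\label{rem:move}
The features do move. Take $J=2$, $z_1=z_2$, $\Lo_1'=1$, $s=s'=0$ and $S^2_{11}=-\eta$. Expanding \eqref{eq:ode} in $\eta$ gives $\tilde f_1=0$ and
\[ \tilde f_2=-\eta\int_0^1C_{x_1x_1}C_{p_1p_1}\,dt+O(\eta^2), \]
with a positive integrand. Since $f_2-f_1=\langle v,x_L^2-x_L^1\rangle$, the features change by an amount of the same order as the features themselves.
\end{remark}

\begin{remark}
Gaussian weights cannot be substituted for orthogonal ones, even if $n\gg L$ and $\phi$ is the identity. In the setting of Remark \ref{rem:move}, as $n\to\infty$ we then have
\[ x_L^2-x_L^1\approx-\frac\eta L\sum_lA_lA_l^\top v,\qquad A_l\equiv W_L\cdots W_{l+1}. \]
The output moves by $-\eta$ under either initialization. The mean square of this vector tends to $\eta^2$ for orthogonal weights. For Gaussian weights $\tr(A_lA_l^\top A_mA_m^\top)/n\to1+L-\max(l,m)$, so the limit is at least $\eta^2L/3$. This obstruction is known \citep{jelassi,speed}.
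\end{remark}

\section{Proof of main result}

We will view all $J$ passes together as one trajectory of a random dynamical system, whose time variable is the layer index. The starting point of this trajectory depends on all of the weights. We deal with this by showing that the system is stable from \emph{every} starting point. This lets us remove one layer at a time, which gives the equation for $C$. The same calculation, applied to the linearized system, gives the equation for $R$.

We first fix some notation. Put $N\equiv nL$ and $\delta\equiv n^{-1/2}+\eps$. Constants $c$ do not depend on $n$, $L$, $k$ or the layer, and ``bounded'' means bounded by such a constant. We write $\Lambda$ for a quantity of the form $e^{c\sqrt{\log N}}$. Both $c$ and $\Lambda$ may change between occurrences. By taking $c_*$ large, we may assume that $N$ is large and that $\Lambda\delta$ is small for each $\Lambda$ that occurs. In particular $\eps(\log N)^c$ is small.

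An event is \term{negligible} if its probability is $O(N^{-A})$ for every $A$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\xi$ has norm at most $\Lambda a$ outside a negligible event. We will take expectations of such bounds only for variables whose second moment is at most a power of $N$, so that negligible events make no difference.

For matrices with $n$ rows we put $\langle X,Y\rangle\equiv\tr(X^\top Y)/n$, $\|X\|^2\equiv\langle X,X\rangle$ and $C(X)\equiv X^\top X/n$. Column $a$ of $X$ is $X^a$. A function $h$ on $\R^d$ is applied to $X$ row by row, and $\avg h(X)$ is its average over the rows. Leading coordinates and leading blocks are denoted by $u_{\leq a}$ and $C_{\leq a}$. A map is \term{triangular} if, for each $a$, the first $a$ columns of its output depend only on the first $a$ columns of its input.

We will often use the formula $\partial_C\E_C[h]=\frac12\E_C[D^2h]$. It shows that our Gaussian expectations are Lipschitz on bounded sets of positive semidefinite matrices, including singular ones. We also need two results about the Haar measure.

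\begin{theorem}[Adapted from Theorem 5.17 of \citet{meckes}]\label{thm:conc}
Let $U_1,\dots,U_L$ be independent and Haar distributed on $\mathrm{SO}(n)$. Let $h$ be $\lambda$-Lipschitz for the $\ell_2$-sum of the Hilbert-Schmidt metrics. Then
\[ P(|h-\E h|\geq r)\leq2\exp\big(-(n-2)r^2/(24\lambda^2)\big). \]
\end{theorem}

\begin{theorem}[Adapted from \citet{bclm}]\label{thm:bl}
Let $r_1,\dots,r_n$ be the rows of a Haar orthogonal matrix. For nonnegative functions $h_i$,
\[ \E\prod_ih_i(r_i)\leq\prod_i\big(\E[h_i(r_i)^2]\big)^{1/2}. \]
\end{theorem}

The next proposition describes one layer acting on an input that is independent of it.

\begin{proposition}\label{prop:gauss}
Let $Y\in\R^{n\times d}$ be fixed and bounded, and let $U$ be Haar distributed on $\mathrm O(n)$. Let $h:\R^d\to\R^m$ and its derivative be bounded by $c(1+|u|)^c$, where $m$ is a constant.
\begin{enumerate}
\item[(a)] We have $\avg h(UY)-\E_{C(Y)}[h]\prec n^{-1/2}$.
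\item[(b)] If $h$ is even then, on an extended probability space, there are a standard Gaussian matrix $G\in\R^{n\times m}$ and a positive semidefinite $\Sigma$, independent of $G$, with
\[ U^\top h(UY)-G\Sigma^{1/2}\prec n^{-1/2},\qquad\Sigma-\E_{C(Y)}[hh^\top]\prec n^{-1/2}. \]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $Y=QB$ with $C(Q)=I_d$. We can realize $UQ$ as $G_0C(G_0)^{-1/2}$ for a standard Gaussian $G_0$, and then $UQ-G_0\prec n^{-1/2}$. Outside a negligible event, all rows of both matrices have length at most $\log N$. Part (a) therefore follows from Hoeffding's inequality for the truncated rows of $G_0$.

For (b), the matrix $(UQ)^\top h(UY)/n$ is the average of an odd function of the rows of $UQ$. By (a), the projection of $h(UY)$ onto the columns of $UQ$ is $O_\prec(n^{-1/2})$. Let $E$ be the remaining part of $h(UY)$, and put $\Sigma=C(E)$. The estimate for $\Sigma$ follows from (a).

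Given $UQ$, the matrix $U^\top E$ is distributed as $Q'\Sigma^{1/2}$, where $Q'$ is uniform subject to $C(Q')=I_m$ and $Q^\top Q'=0$. We can obtain $Q'$ from an independent $G$ by projecting away from $Q$ and multiplying by the inverse square root of the resulting Gram matrix. This gives $Q'-G\prec n^{-1/2}$.
\end{proof}

We now put the network in the form of a dynamical system. Let $U_0\equiv I$ and $U_l\equiv W_l\cdots W_1$. Then $U_1,\dots,U_L$ are independent Haar matrices, and $U_L^\top v$ is independent of them. Let $X_l\in\R^{n\times d}$ have the columns $U_L^\top v$, $W_0z_j$, $U_l^\top x_l^j$ and $U_l^\top p_l^j$, in the order used for $C$. Fix $l$, and write $X=X_{l-1}$, $\hat x^j=U_l^\top W_l^jx_{l-1}^j$ and $\hat g^j=U_l^\top g_l^j$. The forward and backward recursions say that
\begin{align}
\hat x^j&=X^{x_j}+\eps^2\sum_{i,i'<j}S^j_{ii'}\langle X^{x_{i'}},X^{x_j}\rangle\hat g^i,&U_lX_l^{x_j}&=\phi(U_l\hat x^j),\label{eq:fwd}\\
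\hat g^j&=X^{p_j}-\eps^2\sum_{i,i'<j}S^j_{ii'}\langle\hat g^i,\hat g^j\rangle X^{x_{i'}},&\phi'(U_l\hat x^j)\odot U_lX_l^{p_j}&=U_l\hat g^j.\label{eq:bwd}
\end{align}
Suppose $X$ is bounded. Taking inner products with $\hat g^i$ on the left of \eqref{eq:bwd} gives a linear system for the numbers $\langle\hat g^i,\hat g^j\rangle$, $i<j$, whose matrix is $I+O(\eps^2)$. By induction on $j$, each hatted vector is thus the corresponding column of $X$ plus $\eps^2$ times a combination of earlier columns. The coefficients are smooth in $\eps$ and in the Gram matrix up to that column.

If the rows of $U_lX$ have length $O(\log N)$, we may also divide by $\phi'$. A Taylor expansion in $\eps$ then turns \eqref{eq:fwd}--\eqref{eq:bwd} into
\begin{equation}\label{eq:net}
X_l=X+U_l^\top(\eps F+\eps^2K_\eps)(U_lX,C(X)),
\end{equation}
where $K_\eps-K$ and each of its derivatives are bounded by $c\eps(1+|u|)^c$.

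Since we will use the argument twice, we work with a general class of such systems. A \term{regular system} has a constant number $d$ of columns, each with an endpoint $l_a\in\{0,L\}$, and consists of the equations
\begin{gather}
X_l=T_l(X_{l-1})+y_l,\qquad T_l(X)\equiv X+U_l^\top(\eps F+\eps^2K)(U_lX,C(X)),\label{eq:sys}\\
X^a_{l_a}=\Omega^a+\sum_{b<a}\beta_{ab}(C(X_{l_a}))X^b_{l_a}.\label{eq:bc}
\end{gather}
Here $F(u,C)$ and $K(u,C)$ are now any smooth functions, possibly depending on $n$ and $L$, and we require the following.
\begin{itemize}
\item $F$ is even in $u$. For positive semidefinite $C$, the functions $F$, $K$ and each of their derivatives are bounded by $c(1+|u|)^c$.
\item $F_a$ and $K_a$ depend only on $u_{\leq a}$ and $C_{\leq a}$. They vanish if $|u_{\leq a}|\geq3\log N$ or $\tr C_{\leq a}\geq c_0$, for a constant $c_0$.
\item $\beta_{ab}$ is a fixed smooth function of $C_{\leq a-1}$.
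\item $\Omega$ and the forcing terms $y_l$ are deterministic and bounded, and at most one $y_l$ is nonzero.
\end{itemize}
For such a system we define $\Gamma$, $H$ and $M$ by \eqref{eq:coeff}.

Each derivative of $F$ and $K$ is at most a power of $\log N$. So $T_l-\mathrm{id}$ has size and Lipschitz constant at most $\eps(\log N)^c\leq1/2$, and $T_l$ is a triangular diffeomorphism. The system therefore has a unique solution, found one column at a time, which is smooth in $\Omega$ and $y$. Because $T_l$ does not change a column of norm greater than $\sqrt{c_0}$, induction over the columns shows that this solution is bounded, whatever the values of the $U_l$.

Multiplying the Lipschitz constants of the layers gives a bound exponential in $\sqrt L$. The true constant is much smaller.

\begin{proposition}\label{prop:lip}
Outside a negligible event, all of the maps $\Phi_{s,t}\equiv T_t\circ\dots\circ T_{s+1}$, and their inverses, are $\Lambda$-Lipschitz on the whole of $\R^{n\times d}$.
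\end{proposition}

\begin{proof}
If a column has norm greater than $\sqrt{c_0}$, then it and all later columns stay fixed and affect nothing else. So every value of $D\Phi_{s,t}$ is attained on the set $\mathcal B$ of matrices whose columns have norm at most $\sqrt{c_0}+1$. Each $T_l$ maps $\mathcal B$ into itself. It suffices to bound the singular values of $D\Phi_{s,t}$ on $\mathcal B$.

Fix $s$, $X\in\mathcal B$ and $V$ with $\|V\|=1$, and let $V_l=D\Phi_{s,l}(X)V$. Condition on the layers before $l$, and put $Y=\Phi_{s,l-1}(X)$ and $\hat V=V_{l-1}/\|V_{l-1}\|$. If $(u,w)$ is a row of $U_l(Y,\hat V)$, then the corresponding row of $U_lV_l/\|V_{l-1}\|$ is $w+e$, where
\[ e(u,w)=\partial_u(\eps F+\eps^2K)\,w+\partial_C(\eps F+\eps^2K)\big[(Y^\top\hat V+\hat V^\top Y)/n\big]. \]
The part of $e$ coming from $F$ is even in $(u,w)$, and
\[ |e|\leq c\eps\min(1+|u|,\log N)^c\,(1+|w|). \]
As $\avg|w|^2=1$ and $\avg|e|^2\leq1/4$, we have
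\[ \pm\log(\|V_l\|/\|V_{l-1}\|)\leq\avg h_\pm,\qquad h_\pm\equiv\pm w^\top e+|e|^2. \]

Each row $(u,w)$ is symmetrically distributed and is subgaussian with a bounded parameter. By symmetry the term of order $\eps$ in $h_\pm$ has mean zero, so $|\E h_\pm|\leq c\eps^2$. With $\theta=\sqrt{\log N}$ we have $2\theta|h_\pm|\leq(1+|w|^2)/100$, and hence
\[ \E e^{2\theta h_\pm}\leq1+2\theta\,\E h_\pm+2\theta^2\,\E\big[h_\pm^2e^{2\theta|h_\pm|}\big]\leq e^{c\theta^2\eps^2}. \]
Theorem \ref{thm:bl} gives $\E\exp(n\theta\avg h_\pm)\leq\exp(cn\theta^2/L)$. Iterating over the layers and applying Markov's inequality, we get for every $b>0$ that
\[ P\big(|\log\|V_t\||>b\theta\big)\leq2N^{-(b-c)n}. \]

Take $N^{-3}$-nets for $X$ and for $V$. These have at most $N^{cn}$ points. For a large constant $b$, a union bound over both nets and over $s,t$ shows that, outside a negligible event, the singular values of every $D\Phi_{s,t}(X)$ lie in $[\Lambda^{-1},\Lambda]$ at all net points $X$.

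We now fix this $\Lambda$, and show by induction on $t-s$ that they lie in $[(2\Lambda)^{-1},2\Lambda]$ everywhere. The map $DT_l$ is Lipschitz in operator norm with constant $\eps(\log N)^c\sqrt n\leq\sqrt n$. By the chain rule and the claim for shorter compositions, $D\Phi_{s,t}$ is Lipschitz with constant $L(2\Lambda)^3\sqrt n\leq N^2$. So moving to the nearest net point changes its singular values by at most $1/N$, which completes the induction.
\end{proof}

Let $\Ev$ be the event that the conclusion of Proposition \ref{prop:lip} holds. Let $\Ev_l\supseteq\Ev$ be the event that it holds for the compositions not containing layer $l$. The latter does not depend on $U_l$.

\begin{proposition}\label{prop:stab}
Let $T_1,\dots,T_L$ be any triangular bijections whose consecutive compositions, and the inverses of these, are $\Lambda$-Lipschitz. Let $(X_l)$ be a bounded solution of $X_l=T_l(X_{l-1})$ and \eqref{eq:bc}. If a bounded sequence $(X_l')$ satisfies the same equations up to errors whose norms sum to $r$, then $\max_l\|X_l-X_l'\|\leq\Lambda r$, for a larger $\Lambda$.
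\end{proposition}

\begin{proof}
The telescoping identity
\[ X_t'-\Phi_{0,t}(X_0')=\sum_{l=1}^t\big[\Phi_{l,t}(X_l')-\Phi_{l,t}(T_l(X_{l-1}'))\big] \]
shows that its left side has norm at most $\Lambda r$. In the same way $\|X_t'-\Phi_{t,L}^{-1}(X_L')\|\leq\Lambda r$. Suppose the conclusion holds for the columns before $a$. By \eqref{eq:bc} it holds for column $a$ at the layer $l_a$. Since $\Phi_{0,t}$ and $\Phi_{t,L}^{-1}$ are triangular and $\Lambda$-Lipschitz, it then holds for column $a$ at every layer. There are only $d$ steps in this induction.
\end{proof}

On $\Ev_l$ this applies to a regular system for every value of $U_l$, after absorbing the forcing into its layer. It also applies when $T_l$ is replaced by a bounded translation. Indeed, each composition then splits into boundedly many pieces, all of which are $\Lambda$-Lipschitz in both directions.

Call the derivative of some $X_m$ with respect to an additive perturbation of one equation a \term{response operator}. In the situations just listed, all response operators have norm at most $\Lambda$. We define the deterministic matrices
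\[ \bar C_l\equiv\E[C(X_l)],\qquad[R_l]_{ab}\equiv\E\Big[1_\Ev\,\frac1n\tr\frac{\partial X^a_{l-1}}{\partial y^b_l}\Big]. \]
The matrix $R_l$ is lower triangular, and $R_l\prec1$.

\begin{proposition}\label{prop:conc}
In a regular system, $C(X_l)-\bar C_l\prec n^{-1/2}$. Moreover, outside a negligible event, every row of every $U_lX_{l-1}$ has length at most $\log N$.
\end{proposition}

\begin{proof}
Permuting the rows of $U_l$ does not change $T_l$. So for the first claim we may take each $U_l$ in $\mathrm{SO}(n)$. For bounded $X$, the map $U_l\mapsto T_l(X)$ is $\eps(\log N)^c$-Lipschitz. If $(U_l)$ lies in $\Ev$ and $(U_l')$ is arbitrary, Proposition \ref{prop:stab} shows that the two solutions differ by at most
\[ \Lambda\eps\sum_l\|U_l-U_l'\|_{\rm HS}\leq\Lambda\Big(\sum_l\|U_l-U_l'\|_{\rm HS}^2\Big)^{1/2}. \]
Extend each entry of $C(X_l)$ from $\Ev$ to a bounded $\Lambda$-Lipschitz function, and apply Theorem \ref{thm:conc}.

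For the second claim, condition on the layers other than $l$, and suppose $\Ev_l$ holds. Then $U_l\mapsto X_{l-1}$ is Lipschitz with constant $\Lambda\eps\leq1$. The length of row $i$ of $U_lX_{l-1}$ is therefore a $c\sqrt n$-Lipschitz function of $U_l$. By exchangeability of the rows, its second moment is $\E\|X_{l-1}\|^2\leq c$. It is unchanged by swapping two other rows, so we may again work on $\mathrm{SO}(n)$. By Theorem \ref{thm:conc}, it exceeds $\log N$ with probability at most $2\exp(-(\log N)^2/c)$.
\end{proof}

We can now compute the effect of a single layer, including the dependence of its input on its own weights.

\begin{proposition}\label{prop:drift}
In a regular system, with $C=\bar C_{l-1}$ and $R=R_l$, we have
\[ \E[C(T_l(X_{l-1}))]-C=\eps^2\big(MC+CM^\top+\Gamma+R\Gamma+\Gamma R^\top\big)+O_\prec(\eps^2\delta). \]
\end{proposition}

\begin{proof}
Write $X=X_{l-1}$ and $U=U_l$. Condition on the other layers, and suppose $\Ev_l$ holds. Consider the system in which $T_l$ is replaced by translation by $\xi$, and let $\Xi(\xi)$ be its state at layer $l-1$. The function $\Xi$ does not depend on $U$, and is $\Lambda$-Lipschitz for $\|\xi\|\leq1$. For $\|\xi\|>1$ we redefine it as $\Xi(\xi/\|\xi\|)$.

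Put $Y=\Xi(0)$ and $\xi_*=T_l(X)-X$. By uniqueness $X=\Xi(\xi_*)$. Since $\xi_*\prec\eps$, we get
\begin{equation}\label{eq:cav}
X-Y\prec\eps,\qquad\xi_*-\eps Z\prec\eps^2,\qquad\text{where }Z\equiv U^\top F(UY,C(Y)).
\end{equation}
Also $C(Y)-C\prec\delta$, by Proposition \ref{prop:conc}. Outside a negligible event, the rows of $UX$ and $UY$ have length at most $\log N$, so the derivatives in the Taylor expansions below are $O_\prec(1)$.

Because $U$ is orthogonal,
\begin{align*}
C(T_l(X))-C(X)={}&\eps\avg(uF^\top+Fu^\top)\\
&+\eps^2\avg(FF^\top+uK^\top+Ku^\top)+O_\prec(\eps^3),
\end{align*}
with everything evaluated at $(UX,C(X))$. By \eqref{eq:cav} and Proposition \ref{prop:gauss}(a), the second average equals $\Gamma+\E_C[uK^\top+Ku^\top]+O_\prec(\delta)$.

Let $h(u,C)$ be an entry of $uF^\top+Fu^\top$. It is odd in $u$. Expanding about $(UY,C(Y))$ gives
\begin{align*}
\avg h(UX,C(X))={}&\avg h(UY,C(Y))+\avg\partial_Ch(UY,C(Y))[C(X)-C(Y)]\\
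&+\langle Z',\Xi(\eps Z)-\Xi(0)\rangle+O_\prec(\eps^2),
\end{align*}
where $Z'\equiv U^\top\nabla_uh(UY,C(Y))$. The first term has conditional mean exactly zero, by the symmetry $U\mapsto-U$. The second is $O_\prec(\eps n^{-1/2})$, by oddness and Proposition \ref{prop:gauss}(a).

For the third term, apply Proposition \ref{prop:gauss}(b) to the even function $(F,\nabla_uh)$. At a cost of $O_\prec(\eps n^{-1/2})$, it replaces $(Z,Z')$ by $(\tilde Z,\tilde Z')=G\Sigma^{1/2}$. Gaussian integration by parts, given $\Sigma$, yields
\begin{gather*}
\E\langle\tilde Z',\Xi(\eps\tilde Z)-\Xi(0)\rangle=\eps\sum_{a,b}\E_C[(\partial_ah)F_b]\;\E[\tau_{ab}]+O_\prec(\eps\delta),\\
\text{where }\ \tau_{ab}\equiv\frac1n\tr\frac{\partial\Xi^a}{\partial\xi^b}(\eps\tilde Z).
\end{gather*}
We claim that
\begin{equation}\label{eq:trace}
\tau_{ab}-\frac1n\tr\frac{\partial X^a_{l-1}}{\partial y^b_l}\prec\delta .
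\end{equation}
These traces come from linearizing two systems, namely the modified one with $\xi=\eps\tilde Z$, and the original one. Since $\eps\tilde Z-\xi_*\prec\eps\delta$, their solutions differ by $O_\prec(\eps\delta)$ at every layer. We compare the coefficients of the two linearizations in the norm $n^{-1/2}\|\cdot\|_{\rm HS}$, which is at most $\sqrt d$ times the operator norm.
\begin{itemize}
\item At layer $l$ they differ by $DT_l-I\prec\eps$.
\item In the boundary conditions they differ by $O_\prec(\eps\delta)$.
\item At a layer $m\neq l$, the operator $DT_m-I$ has two parts. The part from $\partial_u$ is conjugate to a block diagonal matrix with one block for each row, and so is $\Lambda\eps$-Lipschitz in the state for this norm. The part from $\partial_C$ is $\Lambda\eps$-Lipschitz even in operator norm. The coefficients therefore differ by $O_\prec(\eps^2\delta)$.
\end{itemize}
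By the resolvent identity, the difference of the two response operators is the sum of these differences, each multiplied on both sides by a response operator. Its normalized trace is thus $O_\prec(\eps+\eps\delta+L\eps^2\delta)$, which proves \eqref{eq:trace}.

Averaging over the other layers, we have shown that
\[ \E[\avg h(UX,C(X))]=\eps\,\E_C[(\nabla_uh)^\top RF]+O_\prec(\eps\delta). \]
Collecting the entries $h$, the coefficient of $\eps^2$ in the expected increment is $\Gamma+R\Gamma+\Gamma R^\top+\E_C[Hu^\top+uH^\top]$. Finally $\E_C[Hu^\top]=MC$, again by Gaussian integration by parts.
\end{proof}

It remains to identify $R_l$. We do this by expressing it as an entry of the Gram matrix of a larger regular system.

\begin{proposition}\label{prop:resp}
For a regular system without forcing, there are deterministic lower triangular matrices $P_{l,m}\prec1$, for $0\leq l\leq L$ and $1\leq m\leq L$, such that $R_m-P_{m-1,m}\prec\delta$ and
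\[ P_{l,m}=\big(I+\eps^2M(\bar C_{l-1},R_l)\big)P_{l-1,m}+1_{l=m}I+O_\prec(\eps^2\delta). \]
Moreover, row $a$ of $(I-\beta(\bar C_{l_a}))P_{l_a,m}$ is $O_\prec(\delta)$ for each $a$.
\end{proposition}

\begin{proof}
Fix $\gamma\in\R^n$, orthogonal to the columns of $\Omega$, with $\|\gamma\|=1$. Put
\[ [P_{l,m}]_{ab}\equiv\E\Big[1_\Ev\Big\langle\gamma,\frac{\partial X_l^a}{\partial y_m^b}\gamma\Big\rangle\Big]. \]
For an orthogonal $O$ with $O\Omega=\Omega$, replacing every $U_l$ by $U_lO$ preserves $\Ev$ and the distribution of the weights, and conjugates the response operators by $O$. So $P_{l,m}$ does not depend on the choice of $\gamma$. Averaging over an orthonormal basis of the admissible $\gamma$ gives $R_m-P_{m-1,m}\prec1/n$.

Now fix $m$ and $b$. Let $\dot X_l=\sigma(\partial X_l/\partial y_m^b)\gamma$, with $\sigma=1/\Lambda$ chosen so that $\|\dot X_l\|\leq1$ on $\Ev$. Differentiating \eqref{eq:sys} and \eqref{eq:bc} shows that $(X_l,\gamma,\dot X_l)$ solves a system of the same form, with $2d+1$ columns and with forcing $\sigma\gamma$ in the column $\dot X^b$ at layer $m$. On a row $(u,u_\gamma,\dot u)$ its first function is
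\[ \tilde F=\big(F,\ 0,\ (DF)\dot u+\partial_CF[\dot C]\big),\qquad\dot C\equiv(X^\top\dot X+\dot X^\top X)/n, \]
and $\tilde K$ is defined likewise. Note that $\tilde F$ is even.

Let $\chi$ be a smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. We make the enlarged system regular by multiplying each new component $a$ by
\begin{equation}\label{eq:cut}
\chi(|u_{\leq a}|/\log N)\,\chi(\tr C_{\leq a}/\rho),
\end{equation}
where $u$ and $C$ here refer to the enlarged system, and the constant $\rho$ exceeds the bound on $\|X_l\|^2+2$. Outside a negligible event this does not change the solution. Indeed, by Proposition \ref{prop:conc}, the solution of the regular system also solves the system that has only the second cutoff. On $\Ev$, so does $(X_l,\gamma,\dot X_l)$. And given $(X_l)$, that system has only one solution, because its layers are triangular and are small Lipschitz perturbations of the identity.

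Let $O$ be the reflection that sends $\gamma$ to $-\gamma$. Replacing every $U_l$ by $U_lO$ sends the enlarged solution $(X,\gamma,\dot X)$ to $O(X,-\gamma,-\dot X)$. So the expected Gram entries between $X$ and $(\gamma,\dot X)$ vanish. For the same reason, the block of the enlarged matrix $\tilde R_l$ that describes the response of $\dot X$ to a forcing of $X$ vanishes. The $XX$ and $\dot X\dot X$ blocks of $\tilde R_l$ both equal $R_l$, up to $O(N^{-A})$ for every $A$, since both come from the same linearized system. The column $\gamma$ responds to nothing else.

We now apply Proposition \ref{prop:drift} to the enlarged system. In its Gaussian expectations we have $\dot C=0$, the vector $u$ is independent of $(u_\gamma,\dot u)$, and the new cutoffs contribute only $O(N^{-A})$. Also $\tilde R\tilde F=(RF,\,0,\,R(DF)\dot u)$. Hence $\tilde H$ has $\gamma$ component zero, and its $\dot u$ component is
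\[ (DK)\dot u+D^2F[\dot u,RF]+(DF)R(DF)\dot u=(DH)\dot u . \]
The terms involving $\Gamma$ vanish in the $(\dot X,\gamma)$ entries, as $\tilde F$ and $\tilde R\tilde F$ have no $\gamma$ component. So the drift of these entries is $\E[(DH)\dot u\,u_\gamma]=M\,\E[\dot u\,u_\gamma]$.

Up to $O(N^{-A})$, the expected $(\dot X,\gamma)$ entries form column $b$ of $\sigma P_{l,m}$. Adding the forcing and dividing by $\sigma$ gives the recursion. For the last claim, take the inner product of the differentiated condition \eqref{eq:bc} with $\gamma$, and use Proposition \ref{prop:conc}. The terms containing derivatives of $\beta$ are multiplied by entries $\langle X^{a'},\gamma\rangle\prec n^{-1/2}$.
\end{proof}

To compare this with \eqref{eq:ode}, we record the solution of the kernel equations when $M(t)$, $\Gamma(t)$ and $\beta$ are regarded as given. Let $t_a=1$ for the rows $p_j$ and $t_a=0$ for the others, with row $a$ of $\beta$ evaluated at $t_a$. Let $\Pi'=M\Pi$ with $\Pi(0)=I$. Let $Q$ be the matrix whose row $a$ is row $a$ of $(I-\beta)\Pi(t_a)$. It is lower triangular with positive diagonal. Put
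\[ B\equiv-Q^{-1}\operatorname{diag}(t_a)\,Q,\qquad\Gr(t,s)\equiv\Pi(t)(B+1_{t\geq s}I)\Pi(s)^{-1}\quad(0<s\leq1). \]
Then $\partial_t\Gr=M\Gr$, apart from a jump by $I$ at $t=s$, and row $a$ of $(I-\beta)\Gr(t_a,s)$ vanishes. We have
\begin{equation}\label{eq:rep}
\begin{gathered}
R(t)=\Pi(t)B\,\Pi(t)^{-1},\\
C(t)=\Pi(t)Q^{-1}C_{\rm in}Q^{-\top}\Pi(t)^\top+\int_0^1\Gr(t,s)\Gamma(s)\Gr(t,s)^\top ds .
\end{gathered}
\end{equation}
Indeed, the right sides satisfy \eqref{eq:ode} and the boundary conditions, with the jump contributing $(I+R)\Gamma(I+R)^\top-R\Gamma R^\top$ to $C'$. These linear equations determine each row in turn.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Given the earlier rows, row $a$ solves an initial value problem whose right side is locally Lipschitz on the positive semidefinite cone. This proves uniqueness. Note that the diagonal of $R$ is constant, with $R_{aa}=-t_a$.

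For existence, suppose the rows before $a$ have been constructed, and restrict all matrices to their leading $a\times a$ blocks. To begin with, evaluate $M$ and $\Gamma$ at the nearest positive semidefinite matrix to $C$ that has the same block $C_{\leq a-1}$. This is a projection onto a closed convex set which varies continuously with $t$. So there is a local solution starting from $t_a$.

On any compact interval of existence containing $t_a$, formula \eqref{eq:rep} holds, if we set row and column $a$ of $M$ and $\Gamma$ to zero outside the interval. Thus $C$ is positive semidefinite, and the projection has no effect. It remains to bound the solution independently of the interval.

If $a=p_j$, then $F_a$ and $K_a$ are affine in $u_a$, and $M_{aa}$ is determined by the earlier rows. After Gaussian integration by parts in $u_a$, the equations for $(C_{ab},R_{ab})_{b<a}$ are affine with bounded coefficients. Given these, the same is true of the equation for $C_{aa}$. So there is no blow-up.

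If $a=x_j$, the equation for row $a$ of $R$ is quadratic, and we need an energy estimate. Let $\zeta^2\equiv(R\Gamma R^\top)_{aa}=\E_C[(RF)_a^2]$, with $\zeta\geq0$. Since $H_a=K_a+\psi'(u_a)(RF)_a$, our hypotheses give
\[ \E_C[H_a^2]\leq c(1+C_{aa}+\zeta^2),\qquad|M_{aa}|\leq c(1+\zeta),\qquad C_{aa}'\leq c(1+C_{aa})+\zeta^2 . \]
Let $V(t)\equiv\int_t^1\Gr(t,s)\Gamma(s)\Gr(t,s)^\top ds$. Then $0\preceq V\preceq C$ by \eqref{eq:rep}, and $V_{aa}'=2(MV)_{aa}-\zeta^2$. As $(Mu)_a$ is the orthogonal projection of $H_a$ onto the linear functions of $u$,
\[ (MV)_{aa}^2\leq(MCM^\top)_{aa}\,C_{aa}\leq\E_C[H_a^2]\,C_{aa}. \]
Hence $V_{aa}'\leq c(1+C_{aa})-\zeta^2/2$, and so
\[ (C_{aa}+4V_{aa})'\leq c(1+C_{aa})-\zeta^2. \]
Since $V_{aa}(0)\leq C_{aa}(0)$, Gr\"onwall's inequality bounds both $C_{aa}$ and $\int\zeta^2dt$.

Let $r$ be row $a$ of $R$. For $b<a$ we have $|M_{ab}|\leq c(1+|r|)$. Therefore $|r'|\leq c(1+\zeta)(1+|r|)$, and $r$ is bounded too.
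\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Omega$ have the columns $U_L^\top v$ and $W_0z_j$, followed by zeros. It is independent of the $U_l$, and $C(\Omega)-C_{\rm in}\prec n^{-1/2}$. We condition on a value of $\Omega$ for which this bound holds.

Multiply each component $a$ of $F$ and $K_\eps$ in \eqref{eq:net} by \eqref{eq:cut}, with $\rho=d+\max_t\tr C(t)$. Together with the network's own $\beta$, and the endpoints $l_a=Lt_a$, this defines a regular system without forcing. Let $(X_l)$ now denote its solution. We claim that
\begin{equation}\label{eq:goal}
\bar C_l-C(l/L)\prec\delta,\qquad P_{l,m}-\Gr(l/L,m/L)\prec\delta
\end{equation}
for all $l$ and $m$.

Suppose this holds for the leading $(a-1)\times(a-1)$ blocks. Let $e_l$ be the largest error in the entries $(a,b)$ with $b\leq a$, over both matrices and all $m$. The boundary conditions give $e_{l_a}\leq\Lambda\delta$. For $P$ this is the last claim of Proposition \ref{prop:resp}. For $\bar C$ it is immediate in the rows $v$ and $z_j$. In the other rows it follows by taking inner products in \eqref{eq:bc} and using Proposition \ref{prop:conc}, first for $b<a$ and then for $b=a$.

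By Propositions \ref{prop:drift} and \ref{prop:resp} we always have $|e_l-e_{l-1}|\leq\Lambda\eps^2$. By Proposition \ref{prop:resp} and \eqref{eq:rep}, the leading $a\times a$ block of $R_l-R(l/L)$ is at most $ce_{l-1}+\Lambda\delta$.

Suppose that $e_{l-1}\leq1$. Then the leading blocks of $\bar C_{l-1}$, $R_l$ and $P_{l-1,m}$ are bounded, and the second cutoff in \eqref{eq:cut} equals $1$ at $\bar C_{l-1}$ for the components up to $a$. The first cutoff and the difference $K_\eps-K$ change the corresponding entries of $M$ and $\Gamma$ by $O(\eps)$. So the recursions of Propositions \ref{prop:drift} and \ref{prop:resp} are Euler steps for the equations of $C$ and $\Gr$, with errors $O_\prec(\eps^2\delta)$. This gives
\[ |e_l-e_{l-1}|\leq\frac cL\,(e_{l-1}+\Lambda\delta), \]
where $c$ is a constant and not a factor $\Lambda$. We apply the discrete Gr\"onwall inequality, starting from $l_a$ and moving in the appropriate direction. It gives $e_l\leq\Lambda\delta$ at every layer, and in particular the condition $e_{l-1}\leq1$ never fails. This proves \eqref{eq:goal}.

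By Proposition \ref{prop:conc} we now have $C(X_l)-C(l/L)\prec\delta$ for all $l$. Outside a negligible event, both cutoffs therefore equal $1$ along the whole solution, the first one by the row bound in the same proposition. Then $(X_l)$ satisfies \eqref{eq:fwd}, \eqref{eq:bwd} and the network's boundary conditions. These determine the passes one after another, so $(X_l)$ is the actual trajectory of the network. The kernels in the theorem are entries of $C(X_l)$, and $f_j=\tilde f_j(C(X_L))$ with $\tilde f_j$ smooth. The theorem follows.
\end{proof}

\section{Previous solutions to this problem?}

We know of no earlier limit theorem for feature learning in nonlinear plain networks whose depth grows with their width. Three lines of work come close.

The first concerns orthogonal weights, whose benefits at large depth were identified by \citet{saxe} and \citet{pennington}. \citet{hu} prove convergence of training at a width independent of depth, for linear networks. \citet{huang} study the regime in which the tangent kernel stays constant; see \citet{martens} for objections to a version of their argument. \citet{day} and \citet{guillen} use expansions in $1/n$ to study the saturation with depth of fluctuations at initialization. None of these describes a nonlinear network whose kernels change by an amount of order one.

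The second concerns feature learning at fixed depth \citep{yanghu,bp}. For nonlinear activations, the pre-activations in that limit are not Gaussian, and one must follow the joint law of a neuron's whole history. The equations close on kernels and responses when the network is linear \citep{bp}. In our setting they close for a nonlinear network. The reason is \eqref{eq:cav}: each layer's input is within $O_\prec(\eps)$ of a matrix that is independent of $U_l$. The small dependence that is left accumulates over the layers, and produces the terms containing $R$.

The third concerns infinitely deep residual networks. Their feature learning limits, and the resulting transfer of hyperparameters across depth, are studied by \citet{tp6} and \citet{bordelon}. \citet{chizat} and \citet{chaintron} give error bounds for networks with two-layer residual blocks. These works assume skip connections and independently initialized units. \citet{lnr} derive the limit of shaped Gaussian networks at initialization, and \citet{linica} relate it to residual networks. With orthogonal weights the relation is exact and persists during training, since \eqref{eq:net} has a skip connection although the network does not.

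Several ideas in the proof are borrowed. Removing one component and computing the reaction of the rest is the cavity method \citep{mpv}. That rotational invariance gives closed equations for a correlation and a response is familiar from spherical spin glasses \citep{ck,bdg}. The use of a whole stochastic flow to handle a starting point that depends on future noise goes back at least to \citet{op}. The use of concentration on $\mathrm{SO}(n)$ follows \citet{martens}.

\section{Future directions}

The constant in Theorem \ref{thm:main} depends on the number of passes, and the theorem does not say that training reaches a minimum of the loss. That question can now be asked about the deterministic equations \eqref{eq:ode}. We expect that the factor $e^{c_*\sqrt{\log(nL)}}$ can be removed, which would allow $n$ and $L$ to grow in any way at all. The proof does not cover the leaky ReLU, because it uses smoothness. Nor does it cover coordinate-wise optimizers such as Adam, which break the rotational invariance.

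\end{document}
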